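# Exactly White Functionals for Chaotic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cuturi, Vert and d'Aspremont proposed to monitor a dynamical system through a regular functional of its state whose output is, ideally, white noise. We prove that nonlinear chaotic systems reach this ideal exactly. Every partially hyperbolic attractor of a smooth diffeomorphism in dimension $d$, with any $u$-Gibbs measure, has a $C^\infty$ embedding in $\mathbb R^{2d+1}$ in which the state is white noise. On a mixing hyperbolic attractor of a map or a sampled flow, the time shifts of countably many $C^\infty$ white functionals form an orthonormal basis of the centered observables, as Fourier modes do for the cat map. We determine which anomalous transitions these functionals miss. We also show that Matérn kernels always contain them, whereas every $C^\infty$ kernel on the two-torus contains none for some Anosov maps. Among symplectic maps, robust existence of white coordinates is equivalent to partial hyperbolicity.

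## 1 Introduction

Anomalies are easier to see against white noise than against a correlated signal. The usual way to obtain white noise is to fit a predictor and keep its residuals. Cuturi, Vert and d'Aspremont [1] suggested looking directly, in a reproducing kernel Hilbert space (rkHs), for a functional $\alpha$ of the current state such that $\alpha(Z_t)$ is close to white. They trade low autocorrelation at lag one against high variance. Their work leaves open whether an *exactly* white functional exists in the rkHs, and how much of the system such functionals can see.

Deterministic chaos is a natural test of this idea. There are no residuals, and every functional is perfectly predictable in the sense of Box and Tiao [2]. There are also reasons to expect a negative answer. Correlations of smooth observables are governed by Ruelle resonances [3], of which there can be infinitely many [4], and a white functional must cancel them all. A linear filter can flatten a spectrum, but its coefficients generally decay at a fixed exponential rate, while the $C^r$ norms of the shifted observables grow at a rate proportional to $r$. Filtering therefore guarantees only limited regularity, and it can even change the dimension of a reconstructed attractor [5].

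Our main result is that exact whiteness is nevertheless compatible with $C^\infty$ regularity and loses no information. Every partially hyperbolic attractor has *smooth coordinates in which its state is white noise* (Theorem 13), with no ergodicity or mixing assumption. On a mixing hyperbolic attractor, the centered observables have an *orthonormal basis of smooth functions permuted by the dynamics* (Theorem 12). This applies to every mixing Anosov diffeomorphism, and to the geodesic flow of any closed negatively curved manifold sampled at any rate.

Section 2 gives the definitions. In Section 3 we build many smooth functionals whose correlations decay faster than any exponential. In Section 4 we remove the remaining correlations by an algebraic argument. Section 5 discusses earlier work, and Section 6 draws the consequences for anomalies, kernels and symplectic systems.

## 2 White functionals and hypotheses on the dynamics

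Let $M$ be a closed Riemannian manifold of dimension $d$ with volume $m$. Smooth means $C^\infty$. Let $T$ be a smooth diffeomorphism of $M$ with an invariant probability $\mu$, and let $Z_t=T^tZ_0$ with $Z_0\sim\mu$. We write $Uf=f\circ T$, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$.

**Definition 1** (**White functionals**). *Real functions $\alpha_1,\alpha_2,\dots$ are jointly white if they are centered and $\langle U^t\alpha_i,\alpha_j\rangle=\delta_{t0}\delta_{ij}$ for all $t\in\mathbb Z$ and all $i,j$. A single such function is white.*

One cannot ask for independence instead. If $\alpha$ is Lipschitz and nonconstant on a connected support, $d+1$ independent values $\alpha(Z_t)$ would give a Lipschitz image of $M$ containing a cube of dimension $d+1$.

**Definition 2** (**Partially hyperbolic attractor** [6]). *Let $V$ be open with $T(\overline V)\subset V$, and let $\Lambda=\bigcap_{n\ge0}T^nV$. The case $\Lambda=M$ is allowed. The attractor $\Lambda$ is partially hyperbolic if there is a continuous invariant splitting $T_\Lambda M=E^u\oplus E^{cs}$ of constant dimensions, with $E^u\neq0$, such that for some $C>0$, $\theta<1$ and all $x\in\Lambda$, $n\ge0$,*
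$$\|(DT^n|E^u_x)^{-1}\|\,\max\big(1,\|DT^n|E^{cs}_x\|\big)\le C\theta^n .$$
*An invariant probability on $\Lambda$ is $u$-Gibbs if its conditional measures on local unstable leaves have densities $\varrho$ satisfying*
$$\frac{\varrho(x)}{\varrho(y)}=\prod_{n\ge1}\frac{J^u(T^{-n}y)}{J^u(T^{-n}x)},\qquad J^u=|\det DT|_{E^u}|. \tag{1}$$

Such measures always exist. They include invariant smooth volumes when $\Lambda=M$, and the Sinai–Ruelle–Bowen (SRB) measures of hyperbolic attractors [6], [7, Chapter 11]. Throughout Sections 3 and 4, $\mu$ is a $u$-Gibbs measure on a partially hyperbolic attractor.

**Definition 3** (**Mixing hyperbolic case**). *We are in the mixing hyperbolic case if $\mu$ is the SRB measure of a topologically mixing hyperbolic attractor $\Lambda$, either of $T$ or of a smooth flow of which $T$ is the map at a fixed positive time. Then $E^{cs}=E^0\oplus E^s$, where $E^0$ is zero or the flow direction.*

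We use two classical facts.

**(A)** Local unstable leaves are smooth, with uniform bounds in every $C^r$ [8]. So are the functions $\log\varrho$ on them: all leafwise derivatives of $T^{-n}$ decay exponentially, so the logarithm of (1) can be differentiated term by term.

**(B)** In the mixing hyperbolic case, $\mu$ is mixing with positive entropy. Moreover $\int\rho\,U^n\varphi\,dm\to\int\rho\,dm\int\varphi\,d\mu$ for continuous $\varphi$ and continuous $\rho$ supported in $V$ [9, 10].

## 3 Functionals with superexponentially small autocovariances

### 3.1 Cones of frequencies and two oscillatory integrals

Give $T_\Lambda M$ a continuous metric making the invariant bundles orthogonal. Fix $p$ so large that $S=T^p$ satisfies, at every point of $\Lambda$,
$$\|(DS|E^u)^{-1}\|\,\max\big(1,\|DS|E^{cs}\|\big)\le 1/10. \tag{2}$$
In the mixing hyperbolic case we also require (2) with $S^{-1},E^s,E^u\oplus E^0$ in place of $S,E^u,E^{cs}$.

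Cover $\Lambda$ by finitely many exponential charts $O_c$ centered on $\Lambda$. Normalize each so that its differential at the center is an isometry taking the bundles to coordinate subspaces. A frequency $\xi\in\mathbb R^d$ then splits into blocks $(\xi_u,\xi_{cs})$ or $(\xi_u,\xi_0,\xi_s)$. As the radius of the charts tends to zero, the bundles become uniformly close to the coordinate subspaces. Likewise $DS$, read in any pair of charts, becomes uniformly close to block diagonal matrices satisfying the inequalities above. We fix a small radius.

After replacing $V$ by a forward image, we may assume that the charts cover $\overline V$. Choose real smooth $\chi_c$ supported in $O_c\cap V$ such that $\chi=\sum_c\chi_c^2$ equals $1$ on $S(\overline V)$. Functions supported in a chart are identified with functions on $\mathbb R^d$. For $R\ge1$ and $*\in\{u,0,s\}$ put
$$\Gamma_*(R)=\{\xi:\ |\xi_*|\ge\max(R,|\xi|/2)\}.$$
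Estimates containing $K$ hold for every positive integer $K$. Their constants may depend on fixed cutoff functions, but not on frequencies or times.

**Lemma 4.** *Let $\psi,\psi'$ be smooth and each supported in a chart, and let*
$$I(\xi,\eta)=\int\psi(x)\psi'(Sx)e^{i(\eta\cdot Sx-\xi\cdot x)}dx .$$
*Then $|I(\xi,\eta)|\le C_K(|\xi|+|\eta|)^{-K}$ if $\eta\in\Gamma_u(R)$ and $\xi\notin\Gamma_u(2R)$. In the mixing hyperbolic case the same bound holds if $\xi\in\Gamma_s(R)$ and $\eta\notin\Gamma_s(2R)$.*

*Proof.* The gradient of the phase is $\zeta-\xi$, where $\zeta=DS(x)^\top\eta$. If $\eta\in\Gamma_u(R)$ then $|\eta_{cs}|\le\sqrt3|\eta_u|$, so (2) gives $|\zeta_u|\ge9|\eta_u|$ and $|\zeta_{cs}|\le|\zeta_u|/4$. Every point within $|\zeta_u|/4$ of $\zeta$ therefore lies in $\Gamma_u(2R)$. Thus $|\zeta-\xi|>|\zeta_u|/4$, which implies $|\zeta-\xi|\ge(|\xi|+|\eta|)/C$. Integrate by parts $K$ times.

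For the second claim, the same argument for $S^{-1}$ bounds $|DS(x)^{-\top}\xi-\eta|$ from below, and this quantity is comparable to $|\zeta-\xi|$. □

**Lemma 5.** *Let $a$ be smooth, and let $\Phi$ be real and smooth near $\operatorname{supp}a$. Suppose that, for some $N\ge1$, the derivatives of $\Phi$ of each order $r\ge1$ are bounded by $C_rN$, and that $|d\Phi|_{E^u}|\ge N/C$ on $\Lambda\cap\operatorname{supp}a$. Then*
$$\Big|\int ae^{i\Phi}d\mu\Big|\le C'_KN^{-K}\|a\|_{C^K}.$$

*Proof.* Take a smooth partition of unity subordinate to boxes of the unstable lamination. Disintegrate $\mu$ in each box and integrate by parts $K$ times on each leaf. The bounds are uniform by (A). □

In particular Lemma 5 applies to $\Phi=\eta\cdot x$ with $\eta\in\Gamma_u(1)$ and $N=|\eta|$.

### 3.2 Correcting a wave packet

Let $\kappa$ be a large integer, fixed in the next proof. Define $\mathcal E$ as the space of real smooth $f$ such that, for every $K$,
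$$|f|_K=\sup\big\{e^{Kt}|\langle U^tf,\varphi\rangle|:\ t\ge0,\ \|\varphi\|_{C^{\kappa K}}\le1\big\}<\infty .$$
With these seminorms and the $C^r$ norms, $\mathcal E$ is a Fréchet space. Taking $\varphi$ constant shows that its elements are centered. It is invariant under $U^{\pm1}$, since
$$\|U^jf\|_{C^r}\le C_r^{|j|}\|f\|_{C^r},\qquad |U^jf|_K\le e^{K|j|}\big(|f|_K+\|f\|_\infty\big)\qquad(j\in\mathbb Z). \tag{3}$$

A wave packet with frequency in $\Gamma_u$ moves to ever higher frequencies, apart from a small leak at each step. We pull all the leaks back to time zero and subtract them.

**Proposition 6.** *Let $\psi$ be smooth and supported in a chart. For each $\xi\in\Gamma_u(1)$ there is $f_\xi\in\mathcal E+i\mathcal E$ with $\|f_\xi-\psi e^{i\xi\cdot x}\|_{C^r}\le C_{r,K}|\xi|^{-K}$ for all $r,K$.*

*Proof.* Let $\Pi_Rv=\sum_c\chi_c\,\mathbf 1_{\Gamma_u(R)}(D)(\chi_cv)$, where $\mathbf 1_\Gamma(D)$ is the Fourier multiplier by the indicator of $\Gamma$. This operator preserves smoothness. The map $v\mapsto\Pi_R(v\circ S)$ has norm at most some $C_0\ge1$ on $L^2(m)$, independently of $R$. Put $R=|\xi_u|$ and
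$$g_0=\psi e^{i\xi\cdot x},\qquad g_n=\Pi_{2^nR}(g_{n-1}\circ S),\qquad e_n=\chi\cdot(g_{n-1}\circ S)-g_n .$$
For $n\ge1$ we have
$$g_n=\sum_c\chi_c\int_{\Gamma_u(2^nR)}h_{n,c}(\eta)e^{i\eta\cdot x}d\eta,\qquad\|h_{n,c}\|_{L^2}\le CC_0^n. \tag{4}$$
The leak $e_n$ involves only the Fourier transforms of $\chi_c\cdot(g_{n-1}\circ S)$ at frequencies $\xi'\notin\Gamma_u(2^nR)$. By Lemma 4, together with (4) and Cauchy–Schwarz when $n\ge2$, these are at most $C_KC_0^n(|\xi'|+2^nR)^{-K}$. Increasing $K$ absorbs the factor $C_0^n$, so
$$\|e_n\|_{C^r}\le C_{r,K}(2^nR)^{-K}.$$
By (3), the series
$$f_\xi=g_0-\sum_{n\ge1}e_n\circ S^{-n}$$
converges in every $C^r$ and satisfies the stated bound.

On $\Lambda$ we have $\chi=1$, hence $g_{n-1}\circ S=g_n+e_n$. Telescoping gives, on $\Lambda$,
$$f_\xi\circ S^n=g_n-\sum_{j>n}e_j\circ S^{n-j}=g_n+O\big((2^nR)^{-K}\big). \tag{5}$$
By (4) and Lemma 5, for $n\ge1$ and $L>d$,
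$$\Big|\int g_n\varphi\,d\mu\Big|\le C_LC_0^n(2^nR)^{d-L}\|\varphi\|_{C^L}. \tag{6}$$
Fix $\kappa>d$ such that $C_02^{d-\kappa K}\le e^{-pK}$ for all $K\ge1$. This choice does not depend on $\psi$ or $\xi$. Write $t=pn+t'$ with $0\le t'<p$, and apply (5) and (6) to $U^{-t'}\varphi$ with $L=\kappa K$. This shows that the real and imaginary parts of $f_\xi$ lie in $\mathcal E$. □

**Proposition 7.** *For every $J$ there are $w_1,\dots,w_J\in\mathcal E$, depending on a parameter $N$, such that for all $i,j$ and every $\rho\ge1$,*
$$\sum_{t\in\mathbb Z}\rho^{|t|}\,\big|\langle U^tw_i,w_j\rangle-\delta_{t0}\delta_{ij}\big|\longrightarrow0\qquad(N\to\infty).$$

*Proof.* Take a real $\psi$ supported in a chart with $\int\psi^2d\mu=2$, and a unit vector $v$ in the $u$ block. Set $\xi_j=(1+j/J)Nv$ and $w_j=\operatorname{Re}f_{\xi_j}$. Thus $w_j=\psi\cos(\xi_j\cdot x)+O(N^{-K})$ in every $C^r$. By symmetry it suffices to consider $t\ge0$. For $t=0$, Lemma 5 with the phases $(\xi_i\pm\xi_j)\cdot x$ gives $\langle w_i,w_j\rangle\to\delta_{ij}$.

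Let $t=pn+t'$ with $n\ge1$ and $0\le t'<p$. By (5), up to $O((2^nN)^{-K})$, the number $\langle U^tw_i,w_j\rangle$ is the real part of $\int g_n\,U^{-t'}w_j\,d\mu$, where $g_n$ is built from $\xi_i$. The remainder in $w_j$ contributes $O((2^nN)^{-K})$ by (6). By (4), the cosine produces the phases
$$\eta\cdot x\pm\xi_j\cdot T^{-t'}x,\qquad\eta\in\Gamma_u(2^nN).$$
Their derivatives along $E^u$ are at least $|\eta|/C-CN$. This exceeds $|\eta|/(2C)$ for $n\ge n_0$, where $n_0\ge1$ is independent of $N$ and $\psi$. Lemma 5 therefore gives $\langle U^tw_i,w_j\rangle=O((2^nN)^{-K})$ for $n\ge n_0$.

It remains to choose $\psi$. An unstable leaf contains at most one periodic point, so $\mu$-almost every point is nonperiodic. Support $\psi$ so close to a nonperiodic point of $\operatorname{supp}\mu$ that $\psi\cdot U^t\psi=0$ for $0<t<pn_0$. These lags then contribute $O(N^{-K})$. Sum over $t$ with $2^K>2\rho^p$. □

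### 3.3 Density in the mixing hyperbolic case

**Proposition 8.** *In the mixing hyperbolic case, every finite signed measure $\nu$ on $\Lambda$ that annihilates $\mathcal E$ is a multiple of $\mu$. In particular $\mathcal E$ is dense in the space $L^2_0(\mu)$ of centered functions.*

*Proof.* Let $\varphi$ be smooth and centered. We must show that $\int\varphi\,d\nu=0$. Put $\varphi_n=\varphi\circ S^n$ and $\nu_n=(S^{-n})_*\nu$. Let $F_{n,c}$ and $G_{n,c}$ be the Fourier transforms of $\chi_c\varphi_n$ and $\chi_c\nu_n$. Both are uniformly bounded, and
$$\int\varphi\,d\nu=\int\varphi_n\,d\nu_n=(2\pi)^{-d}\sum_c\int F_{n,c}\overline{G_{n,c}}\,d\xi. \tag{7}$$
We claim that the contribution of $|\xi|>R$ tends to zero as $R\to\infty$, uniformly in $n$. The cones $\Gamma_u(1),\Gamma_0(1),\Gamma_s(1)$ cover $\{|\xi|\ge2\}$, and we treat them in turn.

Each $\nu_n$ annihilates $\mathcal E$. Proposition 6 with $\psi=\chi_c$ then gives $|G_{n,c}(\xi)|\le C_K|\xi|^{-K}$ on $\Gamma_u(1)$.

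The cone $\Gamma_0$ occurs only for a flow, with generator $X$ say. There $|\xi\cdot X|\ge|\xi|/C$, and $X^j\varphi_n=(X^j\varphi)\circ S^n$ is bounded uniformly in $n$. Integration by parts along $X$ gives $|F_{n,c}(\xi)|\le C_K|\xi|^{-K}$ on $\Gamma_0(1)$.

For the stable cone let $\Theta_n(R)=\max_c\|F_{n,c}\|_{L^2(\Gamma_s(R))}$. On $V$ we have $\varphi_{n+1}=\sum_{c'}(\chi_{c'}\cdot\chi_{c'}\varphi_n)\circ S$. Split $\chi_{c'}\varphi_n$ into its frequencies inside and outside $\Gamma_s(2R)$. Plancherel's theorem for the first part and Lemma 4 for the second give
$$\Theta_{n+1}(R)\le C\,\Theta_n(2R)+C_KR^{-K},$$
with $C$ independent of $K$. Also $\Theta_0(R)\le C_KR^{-K}$. Iterating with $2^K>2C$ yields $\Theta_n(R)\le2C_KR^{-K}$. Cauchy–Schwarz on dyadic shells completes the proof of the claim.

For fixed $R$, the contribution of $|\xi|\le R$ to (7) has the form $\int\varphi_n\rho_n\,dm$. The functions $\rho_n$ are bounded in $C^1$ and supported in a fixed compact subset of $V$. They form a precompact set in $C^0$, so this contribution tends to zero by (B). Let $n\to\infty$ and then $R\to\infty$.

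The last assertion follows by taking $\nu=h\mu$ with $h\in L^2(\mu)$. □

## 4 Selecting exactly white functionals

### 4.1 Filters that preserve smoothness

Let $\mathcal O$ be the ring of holomorphic functions $a(z)=\sum_ta_tz^t$ on $\mathbb C\setminus\{0\}$ with real coefficients. Equivalently, the $a_t$ decay faster than every exponential in $|t|$. Write $a^*(z)=a(1/z)$. By (3), the formula $af=\sum_ta_tU^tf$ makes $\mathcal E$ an $\mathcal O$-module.

For $f,g\in\mathcal E$ the cross-spectrum
$$[f,g](z)=\sum_t\langle f,U^tg\rangle z^t$$
belongs to $\mathcal O$. For each $z$ it is continuous on $\mathcal E\times\mathcal E$, and
$$[af,bg]=ab^*[f,g],\qquad[g,f]=[f,g]^* .$$
On the unit circle $[f,f]$ is nonnegative, with mean $\|f\|^2$. Joint whiteness reads $[\alpha_i,\alpha_j]=\delta_{ij}$. If $\alpha$ is white, $[f,\alpha]\alpha$ is the orthogonal projection of $f$ on the closed span of the shifts of $\alpha$.

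Write $f^\perp=\{g\in\mathcal E:[g,f]=0\}$. Call a closed submodule $\mathcal F\subset\mathcal E$ *ample* if, for every $z\ne0$, the finite matrices $([g_i,h_j](z))$ with $g_i,h_j\in\mathcal F$ have unbounded rank. By Proposition 7, $\mathcal E$ is ample.

**Lemma 9.** *If $\mathcal F$ is ample and $f\in\mathcal E$, then $\mathcal F\cap f^\perp$ is ample.*

*Proof.* It is a closed submodule. We may assume $\mathcal F\not\subset f^\perp$. Fix $z_0\ne0$. Choose $g_0\in\mathcal F$ such that $[g_0,f]$ vanishes to the least possible order at both $z_0$ and $1/z_0$. This is possible because a real vector space is not a union of two proper subspaces.

Let $D$ be a real polynomial vanishing to exactly these orders at $z_0$, $1/z_0$ and their conjugates, and nowhere else. Then $\ell(g)=[g,f]/D$ lies in $\mathcal O$ for all $g\in\mathcal F$, and $\ell(g_0)$ is nonzero at $z_0^{\pm1}$. The element $g'=\ell(g_0)g-\ell(g)g_0$ lies in $\mathcal F\cap f^\perp$. The matrix $([g_i',h_j'](z_0))$ differs from a nonzero multiple of $([g_i,h_j](z_0))$ by a matrix of rank at most two. □

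**Lemma 10.** *If $\mathcal F$ is ample and $\Sigma\subset\mathbb C\setminus\{0\}$ is countable, some $g\in\mathcal F$ has $[g,g](z)\ne0$ for every $z\in\Sigma$.*

*Proof.* Fix $z$ and suppose that $[g,g](z)=0$ for all $g\in\mathcal F$. Polarizing, and then replacing $g$ by $Ug$, gives
$$[g,h](z)+[h,g](z)=0,\qquad z[g,h](z)+z^{-1}[h,g](z)=0 .$$
For $z\ne\pm1$ this forces $[g,h](z)=0$. The same follows for $z=\pm1$, where the form is symmetric. This contradicts ampleness.

Hence $g\mapsto[g,g](z)$ is a nonzero continuous quadratic map, and its zero set is closed and nowhere dense in the Fréchet space $\mathcal F$. Apply Baire's theorem. □

### 4.2 Whitening through a Bézout identity

A single functional cannot be whitened by a filter in $\mathcal O$ if its spectrum has a complex zero. Two uncorrelated functionals whose spectra have no common zero can be whitened together.

**Proposition 11.** *Let $\mathcal F$ be ample, $f\in\mathcal F$ and $\epsilon>0$. There is a white $\alpha\in\mathcal F$ with $\|f-[f,\alpha]\alpha\|<\epsilon$.*

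*Proof.* If $\|f\|=0$ any white $\alpha\in\mathcal F$ will do, and $\mathcal F$ has elements of nonzero norm. So assume $\sigma=[f,f]\not\equiv0$. The zeros of $\sigma$ are countable. By Lemmas 9 and 10 there is $g\in\mathcal F\cap f^\perp$ such that $\tau=[g,g]$ has no zero in common with $\sigma$.

Holomorphic functions without common zeros on a plane domain generate the unit ideal [11, Theorem 15.15]. Thus $a_0\sigma+b_0\tau=1$ for some holomorphic $a_0,b_0$. Averaging over $z\mapsto1/z$ and complex conjugation, we may take $a_0=a_0^*$ and $b_0=b_0^*$ in $\mathcal O$.

We next make the coefficients positive. For $\delta>0$ define, on the unit circle,
$$\tilde a=\frac1{\sigma+\delta\tau},\qquad\tilde b=\frac\delta{\sigma+\delta\tau},\qquad\tilde h=\tilde ab_0-\tilde ba_0 .$$
Then $\tilde a=a_0+\tilde h\tau$ and $\tilde b=b_0-\tilde h\sigma$. The function $\tilde h$ is real, continuous and invariant under $z\mapsto1/z$. Approximate it uniformly by a real polynomial $h$ in $z+1/z$, and set $a=a_0+h\tau$, $b=b_0-h\sigma$. These elements of $\mathcal O$ satisfy $a=a^*$, $b=b^*$ and $a\sigma+b\tau=1$. They are positive on the circle if the approximation is close enough.

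Expand $\log a=\sum_tc_tz^t$ near the circle, with $c_t=c_{-t}$ real, and put $P=\exp(c_0/2+\sum_{t\ge1}c_tz^t)$. This function is holomorphic and zero-free on a disc of radius greater than one, and $a=PP^*$ near the circle. The formula $P=a/P^*$ extends it to all $|z|\ge1$, so $P\in\mathcal O$. Likewise $b=QQ^*$ with $Q\in\mathcal O$. Then
$$\alpha=Pf+Qg\in\mathcal F,\qquad[\alpha,\alpha]=a\sigma+b\tau=1 .$$

The spectrum of $f-[f,\alpha]\alpha$ is $\sigma-a\sigma^2=b\sigma\tau$. On the circle it is as close as we like to $\tilde b\sigma\tau\le\delta\tau$, and $\delta\tau$ has mean $\delta\|g\|^2$. Choose $\delta$ small, and then $h$. □

### 4.3 White bases and white coordinates

**Theorem 12** (**Smooth white basis**). *For any $u$-Gibbs measure $\mu$ on a partially hyperbolic attractor, there are jointly white smooth functionals $\alpha_1,\alpha_2,\dots$ whose shifts form an orthonormal basis of the closure of $\mathcal E$ in $L^2(\mu)$. In the mixing hyperbolic case,*
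$$\{1\}\cup\{\alpha_i\circ T^t:\ i\ge1,\ t\in\mathbb Z\}$$
*is an orthonormal basis of $L^2(\mu)$.*

*Proof.* Take a sequence $(f_j)$ in $\mathcal E$ that is dense for the $L^2$ norm and repeats each term infinitely often. Given $\alpha_1,\dots,\alpha_{j-1}$, the module $\mathcal F_j=\mathcal E\cap\bigcap_{i<j}\alpha_i^\perp$ is ample by Lemma 9. It contains $f_j-\sum_{i<j}[f_j,\alpha_i]\alpha_i$. Proposition 11, applied to this element with $\epsilon=1/j$, gives a white $\alpha_j\in\mathcal F_j$.

The $\alpha_j$ are jointly white, and $f_j$ is within $1/j$ of the closed span of their shifts. This proves the first claim. Proposition 8 gives the second. □

Thus, in the mixing hyperbolic case, every centered observable is an orthogonal sum of two-sided moving averages of the same smooth white noises.

**Theorem 13** (**White coordinates**). *For any $u$-Gibbs measure on a partially hyperbolic attractor $\Lambda$, there is a smooth map $W:M\to\mathbb R^{2d+1}$ that embeds a neighborhood of $\Lambda$ and satisfies*
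$$\mathbb E\,W(Z_t)=0,\qquad\mathbb E\,W(Z_t)W(Z_{t'})^\top=\delta_{tt'}I\qquad(t,t'\in\mathbb Z).$$

*Proof.* By Proposition 6, $\mathcal E$ separates any two points of $\Lambda$: take $\psi$ equal to $1$ at one and $0$ at the other, and $\xi$ large. Similarly, given a nonzero tangent vector $v$ at a point of $\Lambda$, take $\psi=1$ near that point and $\xi\in\Gamma_u(1)$ with $|\xi\cdot v|$ large. This gives $f\in\mathcal E$ with $df(v)\ne0$.

By compactness, finitely many elements of $\mathcal E$ form an immersion along $\Lambda$, which separates nearby pairs of points. Finitely many more separate the remaining pairs. We obtain a column $F\in\mathcal E^J$ and an open neighborhood $\Omega$ of $\Lambda$ on which
$$|F(x)-F(y)|\ge\operatorname{dist}(x,y)/C,\qquad|dF(v)|\ge|v|/C. \tag{8}$$

By Lemma 9 and Proposition 11, there is a column $\alpha$ of $2d+1$ jointly white elements of $\mathcal E$ with $[\alpha,F]=0$. Here the bracket of two columns is the matrix of brackets. For a real $(2d+1)\times J$ matrix $s$, put $H_s=s[F,F]s^\top$ and
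$$W_s=\cos\big(\sqrt{H_s}\big)\,\alpha+\frac{\sin\sqrt{H_s}}{\sqrt{H_s}}\,sF. \tag{9}$$
Both coefficients are entire power series in $H_s$, hence matrices over $\mathcal O$. Since $H_s(1/z)^\top=H_s(z)$,
$$[W_s,W_s]=\cos^2\sqrt{H_s}+\sin^2\sqrt{H_s}=I .$$
So the components of $W_s$ are jointly white for every $s$.

The right side of (9) is a power series in $s$ that converges in every $C^r$, and $W_s=\alpha+sF+O(|s|^2)$. By (8), for $s$ in a small ball the maps
$$(s,x,y)\mapsto W_s(x)-W_s(y),\qquad(s,v)\mapsto dW_s(v)$$
have surjective derivatives in $s$. Here $x\ne y$ range over $\Omega$, and $v$ over its unit tangent vectors. Their zero sets have codimension $2d+1$, whereas $(x,y)$ and $v$ range over manifolds of dimensions $2d$ and $2d-1$. The zero sets therefore project to null sets of matrices $s$. For almost every small $s$, $W_s$ is an injective immersion of $\Omega$, and so embeds a smaller neighborhood of $\Lambda$. □

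## 5 Relation to other work

*Measurable* white bases are classical, since K-systems have countable Lebesgue spectrum [12]. That construction uses measurable partitions and gives no regularity. Frączek [13] showed that smooth functions realize the maximal spectral type, which determines a spectral measure only up to equivalence. Theorem 12 makes the spectral densities exactly constant for a complete family of smooth functions.

The smooth white functionals that we know from earlier work rely on special structure. Toral automorphisms permute characters, and homogeneous flows can be treated by representation theory. For noninvertible maps one can use the kernel of the transfer operator, as with the Chebyshev maps studied by Yan and Beck [14]. That kernel is trivial for a diffeomorphism. Other constructions design the system itself, such as hidden Markov models with flat spectra [15] or the recently announced smooth diffeomorphism with simple Lebesgue spectrum [16]. To our knowledge, the existence of even one $C^\infty$ white functional was not known for a general Anosov diffeomorphism.

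Several tools are borrowed. Lemma 4 and the recursion for $\Theta_n$ are versions of the cone estimates of Baladi and Tsujii [17]. The picture of frequencies escaping to infinity is that of Faure, Roy and Sjöstrand [18], and summing the leaks follows Cook's construction of wave operators [19]. The bracket is standard for shift-invariant spaces [20]. Combining a Bézout identity with spectral factorization comes from Daubechies' construction of wavelets [21]. The last step of Theorem 13 is the usual proof of Whitney's embedding theorem, as in [22].

## 6 Consequences for anomaly detection

### 6.1 Anomalies that white functionals miss

Let $(Y,Y')$ be two successive states of a possibly faulty system, with an arbitrary joint law $\pi$ on $\Lambda\times\Lambda$. Call $\pi$ *invisible* if every jointly white smooth pair $(\alpha,\beta)$ still satisfies
$$\mathbb E\,\alpha(Y)=\mathbb E\,\alpha(Y')=\mathbb E\,\alpha(Y)\alpha(Y')=\mathbb E\,\alpha(Y)\beta(Y')=0 .$$

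**Theorem 14.** *In the mixing hyperbolic case, $\pi$ is invisible if and only if*
$$\pi=q_\infty\,\mu\otimes\mu+\sum_{t\ne0}q_t\,(\mathrm{id},T^t)_*\mu$$
*for nonnegative weights summing to one.*

The only undetected faults are thus resampling the state from $\mu$ and skipping along its own orbit, with probabilities that do not depend on the state.

*Proof.* Such mixtures are clearly invisible. Conversely, let $\pi$ be invisible. By the scalar version of (9), every $f\in\mathcal E$ is the derivative of a curve of white elements of $\mathcal E$. Each of these belongs to a jointly white pair, by Lemma 9 and Proposition 11. So both marginals of $\pi$ annihilate $\mathcal E$, and they equal $\mu$ by Proposition 8. The form $B(f,g)=\mathbb Ef(Y)g(Y')$ therefore has norm at most one on $L^2(\mu)$.

Let $\gamma,\gamma'$ be shifts of two different functionals from Theorem 12. Then $B(\gamma,\gamma')=0$. The pair $\big(U^t(\gamma+\gamma'),\gamma-\gamma'\big)/\sqrt2$ is jointly white, so $B(U^t\gamma,\gamma)=B(U^t\gamma',\gamma')$. Call this common value $q_t$, and note that $q_0=0$. Since the basis is complete, $B(f,g)=\langle f,q(U)g\rangle$ on $L^2_0(\mu)$, where $q$ is a bounded function on the circle with Fourier coefficients $q_t$.

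Sinai's factor theorem [23] states that an ergodic system of positive entropy has a nondegenerate i.i.d. binary factor. Let $A$ be the event that $L$ consecutive symbols read $10\cdots0$. Its measure $a$ is exponentially small in $L$. Its shifts are disjoint from it at lags $0<|t|<L$, and independent of it at larger lags. The spectral theorem applied to $\mathbf 1_A-a$ gives
$$\pi(T^{-t}A\times A)=a^2+\sum_jq_j\operatorname{cov}(U^t\mathbf 1_A,U^j\mathbf 1_A)=aq_t+O(La^2).$$
Dividing by $a$ and letting $L\to\infty$ gives $q_t\ge0$. For $t$ in a fixed finite set, the sets $T^{-t}A$ are eventually disjoint, so $\sum_tq_t\le1$.

Put $q_\infty=1-\sum_tq_t$. The stated mixture has marginals $\mu$ and gives the same form $B$ on the basis. It therefore equals $\pi$. □

### 6.2 Choice of the kernel

The rkHs of a Matérn kernel is a Sobolev space, so it contains all the functionals of Theorems 12 and 13. By contrast, the closed balls in the rkHs of a $C^\infty$ kernel are bounded in every $C^r$ and closed under pointwise limits. They are thus compact in $C^\infty$. The next result therefore applies to every such kernel, including the Gaussian kernel.

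**Theorem 15.** *Let $\mathcal G$ be a countable union of compact subsets of $C^\infty(\mathbb T^2)$, and let $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. For $\Phi$ in a residual set of smooth area-preserving diffeomorphisms, no element of $\mathcal G$ becomes white for the Anosov map $\Phi A\Phi^{-1}$ after centering and scaling.*

*Proof.* The centered and normalized elements of $\mathcal G$ again form a countable union of compact sets. Fix one of them, $\mathcal K_0$. The set of $\Phi$ for which $\alpha\circ\Phi$ is white for $A$, for some $\alpha\in\mathcal K_0$, is closed. By Baire's theorem it suffices to show that it has empty interior. Fix $\Phi$, put $\mathcal K=\mathcal K_0\circ\Phi$, and write $c_n(g)=\int g\cdot g\circ A^n$. Call a sequence *negligible* if it decays faster than every exponential, uniformly over $g\in\mathcal K$.

Let $\lambda>1$ be the expanding eigenvalue of $A$. The eigencoordinates of a nonzero integer vector $v$ satisfy $|v_uv_s|\ge1/C$, so
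$$\max(|v|,|A^nv|)\ge\lambda^{n/2}/C. \tag{10}$$
Expanding in Fourier series shows that $\eta_n=\sup_{\mathcal K}|c_n|$ is negligible.

Choose a finite $E\subset\mathbb Z^2\setminus\{0\}$ with $\sum_{l\in E}|\hat g(l)|^2\ge1/2$ on $\mathcal K$. For $n\ge1$, each $\det(l,A^nl)$ is a nonzero integer. Set
$$H_n(x)=\sum_{l\in E}\operatorname{sign}\det(l,A^nl)\,\cos\big(2\pi(A^nl-l)\cdot x\big),\qquad\epsilon_n=\sqrt{\eta_n}+e^{-n^2}.$$
Let $\Psi_n$ be the Hamiltonian flow of $H_n$ at time $\epsilon_n$, with the convention that $g$ evolves by the Poisson bracket $\{H_n,g\}$. Then $\Psi_n\to\mathrm{id}$ in $C^\infty$. Taylor expansion and integration by parts give
$$c_n(g\circ\Psi_n)=c_n(g)+\epsilon_n\int H_n\big(\{g,g\circ A^n\}+\{g,g\circ A^{-n}\}\big)+O(\epsilon_n^2\lambda^{4n}).$$

The Fourier coefficient of $\{g,g\circ A^n\}$ at $A^nl-l$ is a sum over the pairs of frequencies $(-l-A^nv,\,l+v)$ of $g$, with $v\in\mathbb Z^2$. The term $v=0$ equals $4\pi^2\det(l,A^nl)|\hat g(l)|^2$. The sum of the others is negligible by (10). For $\{g,g\circ A^{-n}\}$ the pairs satisfy $l_1+A^{-n}l_2=A^nl-l$. The expanding coordinate forces $|l_1|+|l_2|\ge\lambda^n/C$, so this coefficient is negligible too.

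Hence, for large $n$ and all $g\in\mathcal K$,
$$c_n(g\circ\Psi_n)\ge\epsilon_n\big(2\pi^2-o(1)\big)>0 .$$
The maps $\Phi\circ\Psi_n$ thus lie outside the closed set and converge to $\Phi$. □

The real-analytic functions also form such a set $\mathcal G$. So for smooth systems, $C^\infty$ cannot be improved to analytic in Theorems 12 and 13.

### 6.3 Necessity of partial hyperbolicity

**Theorem 16.** *A smooth symplectic diffeomorphism of a closed connected manifold is partially hyperbolic if and only if every smooth symplectic diffeomorphism in some $C^1$ neighborhood of it has white coordinates, as in Theorem 13, for the symplectic volume.*

*Proof.* Partial hyperbolicity is $C^1$ open and volume is $u$-Gibbs, so Theorem 13 gives one direction.

For the other, Saghin and Xia [24] proved that a symplectic diffeomorphism that is not partially hyperbolic has arbitrarily small $C^1$ symplectic perturbations with a totally elliptic periodic point. Its eigenvalues may be taken simple, nonreal and of modulus one. Such a point persists when we approximate by a smooth symplectic map [25]. Cutting off the nonquadratic part of a generating function is a further $C^1$-small perturbation, and it makes the return map linear near the point.

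The resulting map has a nonempty invariant open set $G$ on which its spectrum is pure point. If $\alpha$ is white, the spectral measure of $\alpha\mathbf 1_G$ is both atomic and dominated by Lebesgue measure. So every continuous white functional vanishes on $G$, and there are no white coordinates. □

### 6.4 Discussion

For these systems and a Matérn kernel, the trade-off in [1] between variance and autocorrelation has a nondegenerate endpoint. Some functional of finite rkHs norm has unit variance and no correlation at any lag.

Smoothness also allows for some measurement noise. Suppose that on a torus we observe $Y_t=Z_t+\varepsilon_t$, where the coordinates of the $\varepsilon_t$ are i.i.d. Laplace variables of scale $b$, independent of $Z$. If $\alpha$ is smooth and white, then $\beta=\prod_j(1-b^2\partial_j^2)\alpha$ satisfies $\mathbb E[\beta(Y_t)\mid Z]=\alpha(Z_t)$. The observed sequence $\beta(Y_t)$ is then exactly uncorrelated.

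Our results concern existence. They use Baire's theorem and give no explicit bound on the rkHs norm, and they do not cover noise in the dynamics. We also do not know whether, for every partially hyperbolic attractor, $\mathcal E$ is dense in the orthogonal complement of the functions constant on unstable leaves.
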